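# Belief Changes for Sets of Probability Measures and a Justification of Kuznetsov's Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Cozman's strong Markov condition obtains strong independence by requiring epistemic independence to survive changes of belief. This paper asks which concept of independence results when belief changes must treat sets of probability measures with the same lower expectations alike. The answer is *Kuznetsov's independence*, in the form of an inclusion between expectation intervals. So Kuznetsov's concept has a justification based on epistemic independence, and no family of such changes can force strong independence. The corresponding Markov condition has a natural extension, which satisfies Kuznetsov's condition with equality. For networks whose local probabilities are positive and imprecise, the paper determines exactly when this extension is the strong extension. With binary variables, this happens if and only if the parent sets are totally ordered by inclusion.

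## 1 Introduction

A set of probability measures, or *credal set*, admits several concepts of independence. *Epistemic* independence has a direct behavioral meaning [17]. *Strong* independence and *Kuznetsov's* independence [12] are instead modeled on product formulas of probability theory.

Cozman [3] supplied a justification for strong independence. His *strong Markov condition* asks that a variable stay epistemically independent of its past, given its parents, however beliefs about the past are changed. A belief change there replaces a marginal of one extreme point of the credal set. Cozman proposed, as future work, to define belief changes in terms of credal sets. He also observed that Kuznetsov's concept lacks an easy justification. This paper shows that the first problem leads to a solution of the second.

The argument can be outlined as follows. Two sets with the same lower expectations express the same beliefs, so they should still agree after both undergo the same change. A rule that replaces marginals and keeps conditionals has this property only if it is a Bayesian update (Section 4). We therefore keep conditionals only for densities that factorize, and admit *every* change that respects equality of lower expectations. Epistemic independence survives all these changes exactly when Kuznetsov's inclusion holds (Section 5). We then find the networks in which the resulting Markov condition still produces the strong extension (Section 6). Sections 2 and 3 contain background, and all proofs are in Appendix A.

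Earlier work has shown that Kuznetsov's concept differs from strong and epistemic independence [4], and has developed its conditional version, its algorithms and its relation to other products [5, 7, 8]. Other characterizations of strong independence are given by Moral and Cano [13] and, through exchangeability, by Cozman [6]. To our knowledge, none of this work derives Kuznetsov's concept from belief changes or identifies the networks where it yields the strong extension. Our criterion for networks uses the theorem of Aubrun, Lami, Palazuelos and Plávala on tensor products of cones [1].

## 2 Credal sets

Every variable has finitely many values, and at least two. A *credal set* is here a nonempty compact convex set of everywhere positive densities. Marginal and conditional credal sets, such as $K(X)$ and $K(X|a)$, are formed elementwise. The lower and upper expectations of $f$ are $\underline E[f]$ and $\overline E[f]$, and $I[f]$ is the interval between them. Two sets of densities, convex or not, are *equivalent* if they have the same lower expectations, that is, the same closed convex hull. The indicator of the value $x$ is $1_x$.

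For a credal set $U$, let $\operatorname{cone}U$ be the set of nonnegative multiples of its members, and let

$$U^*=\{f: E_u[f]\ge 0\text{ for all }u\in U\}.$$

A credal set is a *simplex* if it is the convex hull of linearly independent densities. Every credal set for a binary variable is a simplex.

### 2.1 Epistemic and strong independence

Variables $X$ and $D$ are *epistemically independent* given $A$, written $(X\text{ EIN }D\mid A)$, if $K(X|d,a)=K(X|a)$ and $K(D|x,a)=K(D|a)$ for all $x,d,a$. They are *strongly independent* given $A$ if they are stochastically independent given $A$ under every extreme point of $K(X,A,D)$. Both $D$ and $A$ may be collections of variables, and $A$ may be empty.

### 2.2 Kuznetsov's independence

Kuznetsov's condition is $I[fg|a]=I[f|a]\times I[g|a]$ for all $f(X)$, $g(D)$ and $a$, where $\times$ is interval multiplication. One inclusion in this equality limits the dependence that members of the credal set may display. The other requires the credal set to be large enough to attain the bounds. Epistemic and strong independence do not require those bounds to be attained, so we isolate the first inclusion.

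**Definition 1** *Variables $X$ and $D$ satisfy* Kuznetsov's inclusion *given $A$, written $(X\text{ KIN }D\mid A)$, if for all $f(X)$, $g(D)$ and $a$,*
$$I[fg|a]\subseteq I[f|a]\times I[g|a].\tag{1}$$

For credal sets $U$ and $V$ on two variables, let $U\boxtimes V$ be the set of joint densities $w$ such that $E_w[fg]\ge0$ for all $f\in U^*$ and $g\in V^*$. By the bipolar theorem, this means that

$$\sum_x f(x)\,w(x,\cdot)\in\operatorname{cone}V\quad\text{for all }f\in U^*.\tag{2}$$

The roles of $U$ and $V$ can be exchanged in (2). The set $U\boxtimes V$ is a credal set with marginals $U$ and $V$, and it contains every product $uv$ with $u\in U$ and $v\in V$.

**Lemma 1** *The relation $(X\text{ KIN }D\mid A)$ holds if and only if $K(X,D|a)\subseteq K(X|a)\boxtimes K(D|a)$ for all $a$. It implies $(X\text{ EIN }D\mid A)$.*

The cone generated by $U\boxtimes V$ is the *maximal tensor product* of $\operatorname{cone}U$ and $\operatorname{cone}V$, each regarded in its linear span. The products $uv$ generate the *minimal* tensor product [14]. For closed, pointed, generating cones in finite dimension, the two tensor products coincide if and only if one of the cones is generated by a basis [1, Theorem A]. In our notation,

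$$U\boxtimes V=\operatorname{conv}\{uv:u\in U,\ v\in V\}\iff U\text{ or }V\text{ is a simplex}.\tag{3}$$

## 3 Graphical models

A *credal network* consists of a directed acyclic graph on variables $X_1,\dots,X_n$ and a local credal set $K_i(\pi)$ for each $X_i$ and each value $\pi$ of its parents $\mathrm{pa}(X_i)$. The nondescendants non-parents of $X_i$ are denoted by $\mathrm{nD}(X_i)$. An *extension* is a joint credal set $K$ with $K(X_i|\pi)\subseteq K_i(\pi)$ for all $i$ and $\pi$.

A *selection* is a density $\prod_i k_i(X_i|\mathrm{pa}(X_i))$ with each $k_i(\cdot|\pi)$ taken from $K_i(\pi)$. The *strong extension* is the convex hull of the selections.

A belief change with respect to $Y$, in the sense of [3], replaces an extreme point $p(X|Y)p(Y)$ by $p(X|Y)p'(Y)$, with $p'$ arbitrary. The strong Markov condition requires $(X_i\text{ EIN }\mathrm{nD}(X_i)\mid\mathrm{pa}(X_i))$ after any sequence of such changes with respect to the nondescendants of $X_i$. The conclusion of [3] is that the largest extension satisfying this condition is the strong extension.

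## 4 Belief changes that keep conditional densities

Replacing a marginal while keeping the conditional is Jeffrey's rule [11]. Its effect on a set depends on which members of the set are listed.

**Example 1** Take binary $X$ and $Y$ with $p(x),p(y)\in[2/5,1/2]$, as in [3, Example 2]. Write densities as vectors $[p(x,y),p(x,y^c),p(x^c,y),p(x^c,y^c)]$. One agent lists the four extreme points of the strong extension. A second agent also lists $[41,49,49,61]/200$, the midpoint of two of them. The lists are equivalent.

Both agents now set $p(y)=2/5$ in each listed density, keeping $p(X|Y)$. The first obtains only products, and $X$ and $Y$ remain independent. The extra density of the second agent has $p(x|y)=41/90\ne49/110=p(x|y^c)$. After the change it has $p(y|x)\ne2/5$, so epistemic independence fails for this agent. ◊

To see how general the difficulty is, let $F$ be any map from positive densities of $Y$ to positive densities of $Y$, with no regularity assumed, and let

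$$J_F(P)=P(X|Y)\,F(P(Y)).$$

Call $F$ *Bayesian* if there is a fixed positive likelihood $\ell(Y)$ such that $F(p)\propto\ell p$ for all $p$.

**Theorem 1** *Let $X$ be binary and let $Y$ have at least three values. The following are equivalent:*

1. *$F$ is Bayesian.*
2. *$J_F$ maps equivalent sets to equivalent sets.*
3. *Whenever $(X\text{ EIN }Y)$ holds in a credal set $K$ with finitely many extreme points, it holds in $\operatorname{conv}J_F(\operatorname{ext}K)$.*

*Statements 1 and 2 are equivalent, and imply statement 3, for binary $Y$ as well.*

So a rule that keeps all conditionals and respects equivalence never disturbs epistemic independence, and cannot be used to strengthen it.

## 5 Belief changes that respect equivalence

Think of $X$ as a node, $A$ as its parents and $D$ as its other nondescendants. The reason for keeping a conditional density is clearest when it has the form $k(X|A)$, for then it describes a mechanism that is separate from beliefs about the past. We keep conditionals in that case only.

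Given a credal set $K(X,A,D)$, call a density *factorized* if it equals $p(A,D)k(X|A)$, with $p\in K(A,D)$ and $k$ any positive conditional density. Let $K^+$ be the convex hull of $K$ and the factorized densities. All $k$ are allowed because a change of beliefs about the past should make sense whatever is believed about the mechanism.

**Definition 2** *A* credal change *of $K$ with respect to $(A,D)$ is a map $\Phi$ from $K^+$ to positive densities of $(X,A,D)$ such that:*

*(C1) There is a map $F$ on $K(A,D)$ such that $\Phi(P)$ has marginal $F(p)$ whenever $P$ has marginal $p$ on $(A,D)$, and $\Phi(pk)=F(p)k$ for every factorized density $pk$.*

*(C2) Equivalent subsets of $K^+$ have equivalent images.*

*The result of the change is $\operatorname{conv}\Phi(K)$.*

Condition (C1) says that $\Phi$ agrees with a change in the sense of [3] on marginals and on factorized densities. Condition (C2) makes $\Phi$ an operation on lower expectations. Linearity is not assumed. Continuity follows from (C2), so the result is again a credal set. Treating a set elementwise, with one density as the image of each density, follows postulates of Grove and Halpern [9].

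Here is a concrete family. Suppose $K(D|x,a)\subseteq K(D|a)$ for all $x$ and $a$. For each $a$, choose a linear map $T_a$ that sends every member of $K(D|a)$ to a positive density, and put

$$\Phi(P)(x,a,\cdot)=T_a\,P(x,a,\cdot).$$

This is a credal change, and we call it *affine*. It revises beliefs about $D$ by the same rule for every value of $X$. It can be described without individual densities: the new lower expectation of $h$ is the old lower expectation of the function whose $(x,a)$ section is $T_a^{\top}h(x,a,\cdot)$.

**Example 2** Take the largest credal set with $(X\text{ EIN }Y)$ and the intervals of Example 1. The affine change that sends every probability of $y$ to $2/5$ turns all densities into products, so it keeps independence. Now consider the affine change that lowers every probability of $y$ by $3/10$. The extreme point $[2/9,2/9,2/9,1/3]$ has $p(x)=4/9$, $p(y|x)=1/2$ and $p(y|x^c)=2/5$. The last two values become $1/5$ and $1/10$. Then $p(x|y)=8/13>1/2$, and independence fails. ◊

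The first main result identifies the credal sets that withstand every credal change.

**Theorem 2** *For a credal set $K(X,A,D)$, the following are equivalent:*

1. *$(X\text{ KIN }D\mid A)$.*
2. *$(X\text{ EIN }D\mid A)$ holds in $K$ and after every finite sequence of credal changes with respect to $(A,D)$.*
3. *$(X\text{ EIN }D\mid A)$ holds in $K$ and after every single affine change.*

Testing a joint model with positive linear maps on one factor is a familiar device in quantum information [10], and the passage from statement 3 to statement 1 is in that spirit. The larger part of the proof shows that no other credal change, however nonlinear, imposes a further restriction.

Theorem 2 and Expression (3) give the following at once.

**Corollary 1** *The largest credal set with marginals $U$ and $V$ in which epistemic independence survives all credal changes is $U\boxtimes V$. It is the strong extension if and only if $U$ or $V$ is a simplex. In particular, no family of credal changes forces strong independence in general.*

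## 6 The credal Markov condition

We can now restate the strong Markov condition with credal changes.

**Definition 3 (Credal Markov condition)** *For every $X_i$, the relation $(X_i\text{ EIN }\mathrm{nD}(X_i)\mid\mathrm{pa}(X_i))$ holds in the marginal credal set of $X_i$ and its nondescendants, and continues to hold after any finite sequence of credal changes with respect to those nondescendants.*

Call a set $\mathcal S$ of positive joint densities *self-supporting* if, for all $P\in\mathcal S$, all $i$ and $\pi$, and all $f\in K_i(\pi)^*$,

$$\sum_{x_i}f(x_i)\,P(x_i,\pi,\cdot)\ \text{ lies in the closed convex cone generated by }\{Q(\pi,\cdot):Q\in\mathcal S\}.\tag{4}$$

The dot ranges over the values of $\mathrm{nD}(X_i)$. If that collection is empty, (4) says that a number is nonnegative.

**Theorem 3** *Every credal network has a largest extension $\mathcal E$ satisfying the credal Markov condition, namely the union of all self-supporting sets. It contains the strong extension. In $\mathcal E$, every $X_i$ and $\mathrm{nD}(X_i)$ satisfy Kuznetsov's condition, with equality, given $\mathrm{pa}(X_i)$.*

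The second main result says when $\mathcal E$ is the strong extension. Call a network *fully imprecise* if, in every local credal set, the lower probability of each value is strictly smaller than its upper probability.

**Theorem 4** *The extension $\mathcal E$ equals the strong extension if both of the following hold:*

*(i) Whenever $X_i\to X_j\to X_l$, there is also an arc $X_i\to X_l$.*

*(ii) For any two nonadjacent nodes and any value $c$ of their common parents, at least one of the two has no further parents and has a simplex as its local credal set at $c$.*

*For a fully imprecise network, these conditions are also necessary.*

When there are no common parents, (ii) is read with a single empty value $c$. The criterion applies to each network individually, with its given local credal sets. For binary variables the numbers drop out.

**Corollary 2** *In a fully imprecise network of binary variables, $\mathcal E$ is the strong extension if and only if the parent sets are totally ordered by inclusion.*

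These are the graphs whose arcs form an interval order. They include naive Bayes graphs, and they exclude every Markov chain with three or more nodes. In particular, $\mathcal E$ is strictly larger than the strong extension for the chain in [3, Figure 1].

For a binary chain, Theorem 3 and Expression (3) show that each conditional set $\mathcal E(X_i,\mathrm{nD}(X_i)|\pi)$ is a convex hull of products, although $\mathcal E$ is not a convex hull of selections. Differences of this kind between conditional versions of strong independence were pointed out by Moral and Cano [13]. Condition (ii) excludes a different phenomenon.

**Example 3** Consider two unconnected arcs $A\to X$ and $B\to Y$. The roots are fair coins with values $0$ and $1$. The children take values $\pm1$, with conditional means in $[-\eta,\eta]$, where $0<\eta<1$. Let

$$P(a,x,b,y)=\bigl(1+\eta^2xy(-1)^{ab}\bigr)/16,$$

a noisy Popescu–Rohrlich box [15]. For the node $X$ it is enough to test (4) on $f=\eta\pm x$. The left side is then $\eta\,(1\pm\eta y(-1)^{ab})/8$, a multiple of a selection on $(B,Y)$. The node $Y$ is symmetric, and the conditions at the roots involve only uniform marginals. So $P$ together with the selections is self-supporting, and $P\in\mathcal E$.

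The function $XY(-1)^{AB}$ has expectation $\eta^2$ under $P$. Under a selection with conditional means $s_a$ and $t_b$, its expectation is

$$\bigl(s_0(t_0+t_1)+s_1(t_0-t_1)\bigr)/4\le\eta^2/2,$$

which is the inequality of Clauser, Horne, Shimony and Holt [2]. So the upper expectation in $\mathcal E$ is at least twice that in the strong extension. ◊

## 7 Discussion

Each of the three concepts of independence in [3] is epistemic independence required to survive a class of belief changes:

| Class of changes | Resulting concept |
|---|---|
| Keep conditionals and respect equivalence | Epistemic independence (Theorem 1) |
| Respect equivalence | Kuznetsov's inclusion (Theorem 2) |
| Keep conditionals | Strong independence [3] |

Kuznetsov's product rule therefore need not be postulated. The inclusion follows from epistemic independence and affine changes, both of which can be stated through lower expectations alone, and natural extension turns it into an equality.

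The results also delimit the justification of strong extensions. With belief changes that respect equivalence, the argument of [3] still produces the strong extension for the networks in Theorem 4. It does not do so for any other fully imprecise network.

These conclusions are relative to Definition 2. They do not cover changes that turn a single density into a set or that introduce new variables. We have also assumed finite spaces and positive probabilities throughout, and we have not determined the separation properties of $\mathcal E$ when it exceeds the strong extension.

## A Proofs

**Lemma 1:** Fix $a$ and write $U=K(X|a)$ and $V=K(D|a)$. If $f\in U^*$ and $g\in V^*$, the right side of (1) lies in $[0,\infty)$. This proves one direction.

Conversely, let $w\in U\boxtimes V$. Choose $\alpha_0<\alpha_1$ and $\beta_0<\beta_1$ with $I[f|a]\subseteq[\alpha_0,\alpha_1]$ and $I[g|a]\subseteq[\beta_0,\beta_1]$. Put $f_1=(f-\alpha_0)/(\alpha_1-\alpha_0)$ and $f_0=1-f_1$. Then $f_0,f_1\in U^*$ and $f=\alpha_0f_0+\alpha_1f_1$. Define $g_0,g_1$ likewise. Now

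$$E_w[fg]=\sum_{s,t}\alpha_s\beta_t\,E_w[f_sg_t]$$

is a convex combination of the four numbers $\alpha_s\beta_t$. Shrinking the two intervals gives (1).

For the last assertion, (2) with $f=1_x$ gives $K(D|x,a)\subseteq V$. An extreme point $v$ of $V$ equals $P(D|a)$ for some $P\in K$. It is then a mixture, with positive weights, of the densities $P(D|x,a)\in V$, so all of them equal $v$. By convexity, $K(D|x,a)=V$. The other irrelevance is symmetric. ◊

**Theorem 1:** Write $\ell_p=F(p)/p$. Then $F$ is Bayesian exactly when all $\ell_p$ are proportional.

(1 ⇒ 2, 3) The map $J_F(P)=\ell P/E_P[\ell]$ is continuous on the set of all densities and carries convex hulls onto convex hulls. This gives statement 2, and shows that $\operatorname{conv}J_F(\operatorname{ext}K)=J_F(K)$. The sets $K(Y)$ and $K(Y|x)$ are both transformed by $F$, and $K(X|y)$ is unchanged. The new marginals of $X$ are mixtures of members of $K(X)$. Each extreme point of $K(X)$ is the marginal of a product in $K$, by the last argument in Lemma 1, and so it remains a marginal. Hence $K(X)$ is unchanged too.

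(2 ⇒ 1) Take distinct positive densities $u_0,u_1$ of $X$, and positive densities $p,q$ of $Y$. Let $m=(p+q)/2$. The image of $(u_0p+u_1q)/2$ is $(u_0\ell_mp+u_1\ell_mq)/2$, and it must be a mixture of $u_0F(p)$ and $u_1F(q)$. As $u_0$ and $u_1$ are linearly independent, $\ell_p\propto\ell_m\propto\ell_q$.

(3 ⇒ 1) Let $p\ne q$, and write $p=\lambda q+(1-\lambda)q'$ with $q'$ a positive density and $0<\lambda<1$. Define $P(x,\cdot)=\lambda q$ and $P(x^c,\cdot)=(1-\lambda)q'$. Let $u_0,u_1$ be the endpoints of the convex hull of the densities $P(X|y)$, and let

$$K=\operatorname{conv}\{P,\ u_0q,\ u_1q,\ u_0q',\ u_1q'\}.$$

All conditionals of members of $K$ lie in $[u_0,u_1]$ and $[q,q']$, and the products fill these segments. So $(X\text{ EIN }Y)$ holds. The four products are extreme in $K$, because their marginals are extreme and $p$ is not. The density $P$ is also extreme: a mixture of the products whose conditional given $x$ is $q$ has marginal $q\ne p$.

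After the change, the marginal set of $Y$ is $\operatorname{conv}\{F(p),F(q),F(q')\}$. By statement 3 it contains the normalizations of $\ell_pq$ and $\ell_pq'$, which are distinct and have $F(p)$ strictly between them. So $F(p)$ is not extreme, and the set is the segment $[F(q),F(q')]$. Hence $F(q)\ne F(p)$, and $F(q)$ lies in the span of $\ell_pq$ and $\ell_pp$. With $\rho=p/q$, and by the same argument with $p$ and $q$ exchanged,

$$\ell_q/\ell_p=\alpha+\beta\rho,\qquad \ell_p/\ell_q=\alpha'+\beta'/\rho,\qquad \alpha,\alpha'\neq0.$$

Thus $(\alpha+\beta\rho)(\alpha'\rho+\beta')=\rho$. If $\rho$ takes at least three values, this is a polynomial identity, so $\beta=0$ and $\ell_p\propto\ell_q$. For arbitrary $p$ and $q$, pass through a third density $s$ such that $p/s$ and $q/s$ both take at least three values. ◊

**Theorem 2:** Write $U_a=K(X|a)$ and $V_a=K(D|a)$. Statement 2 contains statement 3.

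(3 ⇒ 1) Fix $a$, $f\in U_a^*$, $g\in V_a^*$ and a value $d_0$. Choose $\varepsilon>0$ with $\varepsilon\overline E[g|a]<1/2$, and let $t=\delta+\varepsilon g$ with $0<\delta<1/2$. With $\nu$ uniform on the values other than $d_0$, define

$$T_ar=\Bigl(\sum_d t(d)r(d)\Bigr)1_{d_0}+\Bigl(\sum_d(1-t(d))r(d)\Bigr)\nu .$$

Use the identity for the other values of $A$. This is an affine change, and it leaves marginals on $(X,A)$ unchanged. By statement 3, $\Phi(P)(X|a,d_0)\in U_a$ for all $P\in K$. Hence $E_P[f(\delta+\varepsilon g)|a]\ge0$. Let $\delta\to0$ and apply Lemma 1.

(1 ⇒ 2) By Lemma 1 and induction, it is enough to show that one credal change $\Phi$ preserves Kuznetsov's inclusion.

*Step 1: $\Phi$ preserves betweenness and is continuous.* A pair of points is equivalent to the segment joining them. So $\Phi$ maps $[P,Q]$ into $[\Phi(P),\Phi(Q)]$, and preimages of convex sets are convex.

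Suppose $P_m\to P$ in $K^+$, and pass to any subsequence along which $\Phi(P_m)$ converges. Adding $P$ to a tail of this subsequence gives an equivalent set. So $\Phi(P)$ lies in the closed convex hull of the image of every tail, and must be the limit. Thus $\Phi$ is continuous, and $K'=\operatorname{conv}\Phi(K)$ is a credal set.

*Step 2: the factorized densities span $K^+$.* Let $P\in K$ have marginal $p$, and take any positive $k$. The array $w=P-pk$ satisfies $\sum_xw(x,a,\cdot)=0$. By Lemma 1, each $w(x,a,\cdot)$ lies in the span of $V_a$. So $w$ is a linear combination of arrays $1_a(1_x-1_{x'})v$ with $v\in V_a$. Each such array is a multiple of $p'k'-p'k''$, where $p'\in K(A,D)$ has conditional $v$ at $a$, and $k',k''$ differ only at $a$, by a small multiple of $1_x-1_{x'}$.

*Step 3: an inequality.* Fix $a$ and $P\in K$. Let $f(X)$ take both positive and negative values, and suppose that $\sum_xf(x)P(x,a,\cdot)\in\operatorname{cone}V_a$. We claim that

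$$E_{\Phi(P)}[fg|a]\ge0\quad\text{for all }g\in K'(D|a)^*.\tag{5}$$

By adding a small constant, we may assume that $g$ has positive expectation throughout $K'(D|a)$. Split $K^+$ into

$$C_+=\{Q:E_{\Phi(Q)}[1_afg]\ge0\},\qquad C_-=K^+\setminus C_+ .$$

Both sets are convex by Step 1. Put $e(k)=\sum_xf(x)k(x|a)$. By (C1), $F(p)\in K'(A,D)$ for every $p\in K(A,D)$, and a factorized density $pk$ lies in $C_+$ exactly when $e(k)\ge0$. Since $e$ takes both signs, both sets are nonempty.

By proper separation [16, Theorem 11.3], some affine function $H$ is nonnegative on $C_+$, nonpositive on $C_-$, and not identically zero on $K^+$. As densities sum to one, we may take $H$ linear.

Fix $p$. The affine function $k\mapsto H(pk)$ is nonnegative where $e(k)\ge0$ and nonpositive where $e(k)<0$. The positive conditional densities form a relatively open convex set, so

$$H(pk)=\gamma(p)\,e(k)\quad\text{with }\gamma(p)\ge0.$$

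Choose $k',k''$ that differ only at $a$ and have $e(k')\ne e(k'')$. Then $\gamma(p)=H(pk'-pk'')/(e(k')-e(k''))$ is a linear function of $p(a,\cdot)$, say $\gamma(p)=\sum_dc(d)p(a,d)$. Since $\gamma\ge0$, we have $c\in V_a^*$. The identity

$$H(Q)=\sum_{x,d}f(x)\,c(d)\,Q(x,a,d)$$

holds for factorized $Q$, and by Step 2 it holds on $K^+$. The hypothesis on $P$ now gives $H(P)\ge0$.

As $H$ is not identically zero, Step 2 gives some $p_0$ with $\gamma(p_0)>0$. Take $k_0$ with $e(k_0)>0$. For $0<\varepsilon<1$, $H$ is positive at $(1-\varepsilon)P+\varepsilon p_0k_0$, so this density lies in $C_+$. Continuity of $\Phi$ gives (5).

*Step 4: conclusion.* First, (5) holds for all $P\in K$ and all $f\in U_a^*$. If $f$ has a negative value, it also has a positive value, and Step 3 applies by (2). A nonnegative $f$ is a nonnegative combination of the functions $1_x-\delta$, which for small $\delta>0$ belong to $U_a^*$ and take both signs.

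Second, $U_a\subseteq K'(X|a)$. Let $u$ be extreme in $U_a$, and take $P\in K$ with $P(X|a)=u$. As in Lemma 1, $P(X|a,d)=u$ for all $d$. Every nonzero $f$ with $E_u[f]=0$ takes both signs and has $\sum_xf(x)P(x,a,\cdot)=0$. Step 3, applied to $\pm f$ and $g=1$, gives $E_{\Phi(P)}[f|a]=0$. Hence $\Phi(P)(X|a)=u$.

Thus $K'(X|a)^*\subseteq U_a^*$. So every member of $\Phi(K)$, and therefore of $K'$, gives nonnegative expectation to $1_afg$ for all $f\in K'(X|a)^*$ and $g\in K'(D|a)^*$. Lemma 1 completes the proof. ◊

The remaining proofs use a lemma. A set of nodes is *ancestral* if it contains the parents of its members.

**Lemma 2** *Let $S$ be ancestral. The marginals on $S$ of a self-supporting set are self-supporting for the subnetwork on $S$. Conversely, if $\mathcal S$ is self-supporting for that subnetwork and local densities $k_j$ are fixed for the nodes outside $S$, then $\{P\prod_{j\notin S}k_j:P\in\mathcal S\}$ is self-supporting.*

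**Proof:** Let $N_i$ be the set of nondescendants of node $i$. For $i\in S$, its nondescendants in the subnetwork are $N_i\cap S$. The first assertion follows by marginalizing (4).

For the second assertion, if $i\notin S$, the conditional of $X_i$ given $N_i$ is $k_i$. The left side of (4) is then a nonnegative multiple of the density's own section at $\pi$. If $i\in S$, the marginal on $N_i\cup\{i\}$ is the marginal of $P$ on $(N_i\cap S)\cup\{i\}$, multiplied by $\prod_{j\in N_i\setminus S}k_j$. This factor involves only $N_i$ and is the same for all $P$. Multiply (4) for the subnetwork by it. ◊

**Theorem 3:** Expression (4) implies $P(X_i|\pi,d)\in K_i(\pi)$ for every value $d$ of $\mathrm{nD}(X_i)$. By the chain rule, members of self-supporting sets have a common positive lower bound. Unions and closed convex hulls of self-supporting sets are therefore self-supporting. Each selection is self-supporting by itself. So the union $\mathcal E$ of all self-supporting sets is a self-supporting credal set that contains the strong extension, and $\mathcal E(X_i|\pi)=K_i(\pi)$.

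By (2), Lemma 1 and Theorem 2, $\mathcal E$ satisfies the credal Markov condition. Conversely, an extension $K$ satisfying that condition is self-supporting, because $K_i(\pi)^*\subseteq K(X_i|\pi)^*$.

Finally, apply both parts of Lemma 2 with $S=N_i$. They show that $\mathcal E(X_i,\mathrm{nD}(X_i)|\pi)$ contains the product of any member of $K_i(\pi)$ with any member of $\mathcal E(\mathrm{nD}(X_i)|\pi)$. These products attain the endpoints of the right side of (1). ◊

**Theorem 4, sufficiency:** Any two parent sets are comparable by inclusion: for adjacent nodes by (i), and for nonadjacent nodes by (ii). List the distinct parent sets as $\Pi_1\subsetneq\dots\subsetneq\Pi_m$. Let $L_t$ be the set of nodes with parent set $\Pi_t$, and let $S_t=L_1\cup\dots\cup L_t$, with $S_0$ empty. By (i), $\Pi_t$ is ancestral and is contained in $S_{t-1}$. Fix $P\in\mathcal E$. We show by induction that its marginal on $S_t$ is a mixture of selections.

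Put $B=S_{t-1}\setminus\Pi_t$ and $J=B\cup L_t$. All parents of nodes in $J$ lie in $\Pi_t$, so these nodes are pairwise nonadjacent. Fix a value $\pi$ of $\Pi_t$, and write $K_j$ for the local credal set of $j\in J$ determined by $\pi$. By (ii), $K_j$ is a simplex for every $j\in B$ and for all but at most one $j\in L_t$.

For every $J'\subseteq J$, all $f_j\in K_j^*$ and all $Q\in\mathcal E$,

$$E_Q\Bigl[1_\pi\prod_{j\in J'}f_j(X_j)\Bigr]\ge0.\tag{6}$$

To see this, use induction on $|J'|$ and pick $j\in J'$. The function $1_\pi\prod_{l\in J'\setminus\{j\}}f_l$ depends only on nondescendants of $j$, vanishes unless the parents of $j$ agree with $\pi$, and has nonnegative expectation throughout $\mathcal E$. Pairing it with (4) gives (6).

Now suppose that an array $w(X_J)$ pairs nonnegatively with all products $\prod_{j\in J}f_j$, and that $K_j$ is a simplex with vertices $k_v$. A function with zero expectation throughout $K_j$ lies in $K_j^*$ together with its negative, and all indicators lie in the other sets $K_l^*$. So $w=\sum_vk_v(X_j)\,w_v$ for unique arrays $w_v$ in the remaining variables. Functions dual to the $k_v$ belong to $K_j^*$. Pairing with them shows that each $w_v$ has the same nonnegativity property as $w$.

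By (6), we can apply this step repeatedly to $P(X_J|\pi)$, starting with the nodes of $B$. At most one node is left at the end, and the bipolar theorem applies to it. We obtain

$$P(x_B,x_{L_t}|\pi)=\sum_v m_\pi(v)\,k_v(x_B)\,R_{\pi,v}(x_{L_t}).\tag{7}$$

Here $v$ ranges over tuples of vertices for the nodes of $B$, $k_v$ is their product, $m_\pi(v)\ge0$, and $R_{\pi,v}$ is a finite mixture of products of local densities.

By the induction hypothesis, the marginal of $P$ on $S_{t-1}$ is a finite mixture $\sum_s\mu_sP_s$ of selections. By multilinearity, we may assume that they use only vertices at the nodes of $B$. Let $v(s,\pi)$ be the tuple used by $P_s$ at $\pi$. The $k_v$ are linearly independent, so comparison with (7) gives

$$P(\pi)\,m_\pi(v)=\sum_{s:\,v(s,\pi)=v}\mu_sP_s(\pi).$$

Therefore

$$P(\pi,x_B,x_{L_t})=\sum_s\mu_s\,P_s(\pi,x_B)\,R_{\pi,v(s,\pi)}(x_{L_t}).$$

For each $s$, the density multiplying $\mu_s$ is a mixture of selections on $S_t$: choose a component of $R_{\pi,v(s,\pi)}$ independently for each $\pi$. ◊

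**Theorem 4, necessity:** By Lemma 2, it is enough to find an ancestral set $S$ and a density $P$ on $S$ that is not a mixture of selections, but that forms a self-supporting set together with the selections.

Call a selection *extreme* if all its local densities are extreme points. If a mixture of selections equals an extreme selection $p$, then every component equals $p$. Indeed, each local density of $p$ is a mixture, with positive weights, of the corresponding local densities of the components.

*Suppose (i) fails.* There are nodes $X\to Y\to Z$ with $X\notin\mathrm{pa}(Z)$. Let $R$ be the set of ancestors of $Z$, and let $S=R\cup\{Z\}$. Fix a value $x$ of $X$ and a value $a$ of $\mathrm{pa}(Z)$, and let $y$ be the value of $Y$ in $a$. Let $p$ be an extreme selection on $R$ in which every local probability of $y$ is maximal.

By full imprecision and convexity, for small $\varepsilon>0$ any of these probabilities can be multiplied by $1-\varepsilon$ within its local credal set. Doing so at the parent values with $X=x$ gives a selection $p_0$. Doing so at the parent values with $X\neq x$ gives a selection $p_1$. Then

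$$p_0(a,\cdot)=(1-\varepsilon1_x)\,p(a,\cdot),\qquad p_1(a,\cdot)=(1-\varepsilon+\varepsilon1_x)\,p(a,\cdot).$$

Take distinct local densities $k_0,k_1$ for $Z$ at $a$, and set

$$P(z,a,\cdot)=\frac{k_0(z)\,p_0(a,\cdot)+k_1(z)\,p_1(a,\cdot)}{2-\varepsilon}.$$

At other values of $\mathrm{pa}(Z)$, let $P$ be $p$ multiplied by any local density of $Z$. The marginal of $P$ on $R$ is $p$.

Expression (4) holds at $Z$ by construction. Every other node has $Z$ as a descendant, so its condition involves only the selection $p$. If $P$ were a mixture of selections, all components would have marginal $p$ on $R$, and $P(Z|R)$ would depend only on $\mathrm{pa}(Z)$. But at $a$ it depends on $X$.

*Suppose (i) holds and (ii) fails,* for nodes $X_i,X_j$ and a value $c$ of their common parents $C$. Put

$$A=\mathrm{pa}(X_i)\setminus C,\quad B=\mathrm{pa}(X_j)\setminus C,\quad R=A\cup B\cup C,\quad S=R\cup\{X_i,X_j\}.$$

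By (i), the sets $C$, $A\cup C$, $B\cup C$, $R$ and $S$ are ancestral. So an extreme selection $p$ on $R$ factorizes as $p(C)p(A|C)p(B|C)$. Define

$$U=\{p(A|c)\,k(X_i|A):\ k(\cdot|a)\in K_i(a,c)\text{ for all }a\},$$

and define $V$ on $(B,X_j)$ likewise.

The set $U$ is not a simplex. If $A$ is empty, this is the failure of (ii). Otherwise $U$ is affinely isomorphic to a Cartesian product of at least two non-singleton convex sets, and such a product has four affinely dependent extreme points. The same holds for $V$. By (3), some $w\in U\boxtimes V$ is not a mixture of products of members of $U$ and $V$. Set $P(c,\cdot)=p(c)w$, and at other values of $C$ let $P$ agree with a fixed selection that extends $p$.

Both $1_a-p(a|c)$ and its negative lie in $U^*$. By (2), the marginal of $w$ on $(A,B,X_j)$ is therefore $p(A|c)v$ for some $v\in V$. So the marginal of $P$ on $S\setminus\{X_i\}$ is a selection extending $p$, and by symmetry so is its marginal on $S\setminus\{X_j\}$. Every node of $R$ has $X_i$ or $X_j$ as a descendant, so (4) holds at every node of $R$.

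Consider the node $X_i$ at the parent value $(a,c)$. If $f\in K_i(a,c)^*$, then $1_af\in U^*$, so the left side of (4) lies in $\operatorname{cone}V$. Every member of $V$ is the conditional of a selection given $(a,c)$, so (4) holds. At other values of $C$, $P$ agrees with a selection. The node $X_j$ is symmetric.

If $P$ were a mixture of selections, all components would have marginal $p$ on $R$. Their conditionals given $c$ would then be products of members of $U$ and $V$, contrary to the choice of $w$. ◊

**Corollary 2:** Conditions (i) and (ii) make the parent sets totally ordered, as noted above. Conversely, suppose they are totally ordered. If $X_i\to X_j\to X_l$, then $X_j\in\mathrm{pa}(X_l)\setminus\mathrm{pa}(X_j)$, so $\mathrm{pa}(X_j)\subseteq\mathrm{pa}(X_l)$ and (i) holds. Condition (ii) holds because all local credal sets are simplices. ◊
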